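\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Nm}{\mathrm{N}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vk}{\boldsymbol{k}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vX}{\boldsymbol{X}}
\newcommand{\vw}{\boldsymbol{\omega}}
\newcommand{\vd}{\boldsymbol{\delta}}

\title{Undecidability of the Continuous Skolem Problem\\ with Arbitrarily Small Uncertain Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
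\maketitle

\begin{abstract}
The Continuous Skolem Problem is to determine whether a solution of a linear differential equation with constant coefficients ever vanishes. We show that the problem becomes undecidable if the solution is given as a sum of solutions, each shifted in time by an unknown amount of at most $\eta$, however small $\eta>0$ may be. The result is unconditional. It holds for every $\eta\in(0,1]$ with one fixed equation having rational coefficients, a fixed (very large) number of summands, and rational initial conditions. It is likewise undecidable whether zeros are absent for some $\eta>0$. The main ingredient is a form of Hilbert's Tenth Problem in which the unknowns are confined to an arbitrarily thin tube around a fixed line of algebraic direction. The case $\eta=0$, which is the Continuous Skolem Problem itself, remains open.
\end{abstract}

\section{Introduction}

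The Continuous Skolem Problem is the basic reachability question for linear dynamical systems in continuous time. One is given a differential equation
\begin{equation}\label{eq:ode}
f^{(N)}+a_{N-1}f^{(N-1)}+\cdots+a_0f=0
\end{equation}
with real algebraic coefficients and initial conditions, and must determine whether $f(t)=0$ for some $t\ge0$. Equivalently, one asks whether a trajectory of $\vx'=A\vx$ meets a hyperplane~\cite{BDJB}.

Chonev, Ouaknine and Worrell~\cite{COW16} proved that Schanuel's Conjecture implies decidability over bounded time intervals. They classified unbounded instances by the dimension of the $\Q$-span of the \emph{frequencies}, the imaginary parts of the characteristic roots. Dimension one reduces to the bounded problem, and so does dimension two if the roots are simple. Without simplicity, a decision procedure in dimension two would compute the Diophantine-approximation type of every real algebraic number. The same authors obtained decidability up to order~$8$, again assuming Schanuel's Conjecture~\cite{COW23}. Their hardness results show that an algorithm would require new number theory, but they do not say how far the problem is from being undecidable.

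In this paper we show that an arbitrarily small uncertainty in timing is enough to make it so. Consider $m$ linear components that do not interact and are started at almost the same moment, and suppose that we observe the sum of their outputs. Formally, fix $\eta\ge0$. An instance of the \emph{Continuous Skolem Problem with delays at most $\eta$} consists of solutions $f_1,\dots,f_m$ of~\eqref{eq:ode}, specified by their initial conditions. The question is whether
\begin{equation}\label{eq:delay}
f_1(t+\delta_1)+\cdots+f_m(t+\delta_m)=0
\end{equation}
for some $t\ge0$ and some $\delta_1,\dots,\delta_m\in[0,\eta]$. For $\eta=0$ this is the Continuous Skolem Problem. For $\eta>0$ the left-hand side is still a solution of~\eqref{eq:ode}, and the delays merely move its initial conditions by $O(\eta)$.

Our main result, Theorem~\ref{thm:main}, is that this problem is undecidable for every $\eta\in(0,1]$, already for a fixed $m$, a fixed equation with rational coefficients, and rational initial conditions. The instances that we construct have a gap. Either the sum in~\eqref{eq:delay} is at least $1$ at all times and for all delays in $[0,1]$, or it falls to $-1$ for arbitrarily small delays. Tangential zeros, which are the reason for assuming Schanuel's Conjecture in~\cite{COW16}, therefore play no part. The gap also shows that one cannot decide whether there is \emph{some} $\eta>0$ for which~\eqref{eq:delay} has no solution.

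Other notions of robustness make reachability easier. In discrete time one can decide whether some neighbourhood of a bounded semi-algebraic initial set avoids a semi-algebraic target~\cite{Kar}. In continuous time, pseudo-reachability for diagonalisable systems reduces to time-bounded reachability~\cite{DKM}. These results exploit the tame geometry of o-minimal structures, as does the use of cell decomposition in~\cite{COW16}. Our theorem marks a limit of that approach: for one fixed linear trajectory, reachability is undecidable for targets defined with the exponential and sine functions restricted to bounded intervals (Corollary~\ref{cor:reach}).

The proof is by reduction from Hilbert's Tenth Problem. Since Richardson~\cite{Ric} and Wang~\cite{Wan}, it has been standard to force a real variable close to an integer by a trigonometric penalty term. That method spends one unbounded variable on each integer unknown. Passing to a single variable uses non-linear and nested arguments, as in $\sin(x\sin x^n)$; see Laczkovich~\cite{Lac}. Similarly, the undecidability results for matrix exponentials in~\cite{OPSW} involve many unbounded durations. In~\eqref{eq:delay} only one variable is unbounded, and all sines have linear arguments. The integers at our disposal count the revolutions of finitely many oscillators over essentially the same time, so they form a vector close to a fixed line.

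We thus need Hilbert's Tenth Problem to remain undecidable near a line, and this is the content of Theorem~\ref{thm:line}. One consequence is that, for certain fixed algebraic numbers $\alpha_1,\dots,\alpha_d$, it is undecidable whether a given polynomial in the nearest integers to $\alpha_1N,\dots,\alpha_dN$ is negative for some $N\in\N$. The closest earlier result that we know is due to Adamczewski and Konieczny~\cite[Theorem B]{AK}. They prove undecidability for generalised polynomials, in which rounding may be nested and applied to products. Here only linear functions are rounded. Our construction uses powers of a Salem number, whose connection with generalised polynomials is studied in~\cite{BK}. We encode a solution of a Diophantine equation as an algebraic integer $b$ and attach to $b$ a product of conics. A Salem number moves an integer point along these conics until it is close to the line, and $b$ can be recovered from that point by rational functions.

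We do not settle the case $\eta=0$, nor the case of few summands. The number $m$ and the order of our equation are very large, and $0$ is a repeated characteristic root.

\section{Mathematical Background}

\subsection{Diophantine Sets}\label{sec:dioph}

Fix a recursively enumerable set $S\subseteq\N$ that is undecidable. By the Davis--Putnam--Robinson--Matiyasevich Theorem~\cite{Mat} there is a polynomial $P\in\Z[Y,Z_1,\dots,Z_\nu]$ such that
\[
n\in S\iff P(n,z_1,\dots,z_\nu)=0\ \text{ for some }z_1,\dots,z_\nu\in\Z .
\]
After squaring $P$ and adding the square of a fresh unknown, we may assume that $P(n,Z_1,\dots,Z_\nu)$ is a non-zero polynomial for every $n$. Let $D_0$ be the total degree of $P$ in $Z_1,\dots,Z_\nu$.

\subsection{Number Fields}

Let $K$ be a number field with $r_1$ real embeddings and $r_2$ conjugate pairs of complex embeddings. We write $\OO_K$ for its ring of integers, and $\Tr$ and $\Nm$ for trace and norm. The following facts can be found in~\cite[Chapter I]{Neu}. The embeddings map $\OO_K$ onto a full lattice in $\R^{r_1}\times\CC^{r_2}$, and hence map $K$ onto a dense subset. The units of any order of $K$ form a group of rank $r_1+r_2-1$. If $K$ is totally real, the vectors $(\log|\sigma(v)|)_\sigma$ with $v\in\OO_K^\times$ form a full lattice in the hyperplane of vectors with sum zero.

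If $\beta_1,\dots,\beta_d$ is a $\Q$-basis of $K$, its \emph{dual basis} $\omega_1,\dots,\omega_d$ is defined by $\Tr_{K/\Q}(\omega_i\beta_l)=1$ for $i=l$ and $0$ otherwise. The matrices $(\sigma(\omega_i))_{i,\sigma}$ and $(\sigma(\beta_i))_{\sigma,i}$ are then mutually inverse. In particular, if $K\subseteq\R$ then
\begin{equation}\label{eq:dual}
\textstyle\sum_i\omega_i\,\sigma(\beta_i)=0\qquad\text{for every embedding }\sigma\ne\mathrm{id}.
\end{equation}

We use Kronecker's Theorem in multiplicative form, writing $\mathbb T$ for the unit circle in $\CC$.

\begin{theorem}[{\cite[Chapter 23]{HW}}]\label{thm:kron}
If $u_1,\dots,u_l\in\mathbb T$ are multiplicatively independent, then every point of $\mathbb T^l$ is the limit of $(u_1^N,\dots,u_l^N)$ along some sequence of integers $N\to\infty$.
\end{theorem}

\subsection{Zero-Dimensional Systems}

We need two facts about polynomial ideals. The first is that polynomials with pairwise coprime leading monomials form a Gr\"obner basis~\cite[Chapter 2]{CLO1}. The second is Stickelberger's Theorem.

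\begin{theorem}[{\cite[Chapter 4, Section 2]{CLO2}}]\label{thm:stick}
Let $I\subseteq\CC[b_1,\dots,b_s]$ be an ideal whose quotient ring has finite dimension $M$. Then $I$ has $M$ zeros $b^{(1)},\dots,b^{(M)}$, counted with multiplicity, and multiplication by a polynomial $g$ on the quotient ring has eigenvalues $g(b^{(1)}),\dots,g(b^{(M)})$.
\end{theorem}

If $I$ has $s$ generators, then a zero at which their Jacobian determinant does not vanish has multiplicity one. By a \emph{form} we mean a homogeneous polynomial, and we regard $0$ as a form of every degree.

\section{Hilbert's Tenth Problem Near a Line}

The goal of this section is the following theorem. Here $\|\cdot\|$ denotes the maximum norm.

\begin{theorem}\label{thm:line}
There is a number field $K\subseteq\R$, with a $\Q$-basis $\vw=(\omega_1,\dots,\omega_d)$, that has the following property. Given $n\in\N$, one can compute forms $R,B,C\in\Z[X_1,\dots,X_d]$, of positive degrees independent of $n$, such that $\deg C=\deg B+2$, $B(\vw)=C(\vw)=0$, and:
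\begin{enumerate}
\item[(a)] If $\vk\in\Z^d$ satisfies $R(\vk)=0$ and $B(\vk)\neq0$, then $C(\vk)/B(\vk)$ is an integer. If this integer is $1$, then $n\in S$.
\item[(b)] If $n\in S$, then for all $\varepsilon,T>0$ there are $\vk\in\Z^d$ and a real number $\tau>T$ with
\[
\|\vk-\tau\vw\|<\varepsilon,\qquad R(\vk)=0,\qquad C(\vk)=B(\vk)\ne0 .
\]
\end{enumerate}
\end{theorem}

\subsection{A Tower of Fields}

We construct fields $E\subset F\subset K\subset\R$, each quadratic over its predecessor. None of them depends on $n$.

Put $\nu'=\nu+2$ and choose a prime $\ell$ such that $r:=(\ell-1)/2$ exceeds $4\nu'$. Let $\alpha=2\cos(2\pi/\ell)$ and $E=\Q(\alpha)$. This field is totally real of degree $r$, and $\OO_E=\Z[\alpha]$ by~\cite[Proposition 2.16]{Was}.

Since $5$ is unramified in $E$, the totally real field $F=E(\sqrt5)$ has degree $s:=2r$. Number its embeddings $\sigma_1,\dots,\sigma_s$ so that $\sigma_1$ is the inclusion and $\sigma_2$ is the other embedding that fixes $E$. For $b\in F$ we write $b_j=\sigma_j(b)$, and in this way identify $F\otimes_\Q\CC$ with $\CC^s$. A \emph{rational form on $F$} is a form with rational coefficients in the coordinates with respect to a $\Q$-basis of $F$. It extends to a form on $\CC^s$. For example, the equation
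\[
\Nm_{F/E}(b)=c_0(b)+c_1(b)\alpha+\cdots+c_{r-1}(b)\alpha^{r-1}
\]
defines rational quadratic forms $c_0,\dots,c_{r-1}$ on $F$, which take integer values on $\OO_F$. Given $n$, we define a rational form of degree $2D_0$ by
\begin{equation}\label{eq:h}
h=c_0^{D_0}\,P\Bigl(n,\frac{c_{\nu'+1}}{c_0},\dots,\frac{c_{\nu'+\nu}}{c_0}\Bigr).
\end{equation}
Over $\CC$ the norm map multiplies the coordinates $b_j$ in pairs, so $(c_0,\dots,c_{r-1})$ maps $\CC^s$ onto $\CC^r$. Hence $h\neq0$.

Next choose $\gamma\in\OO_F$ with $\gamma_1>0$ and $\gamma_j<0$ for all $j\ge2$. Then $\gamma$ is not a square in $F$, and $K=F(\sqrt\gamma)$ has degree $d:=2s$. Fix square roots $\sqrt{\gamma_j}$, with $\sqrt{\gamma_1}=\sqrt\gamma$. The conjugates of $x=q+p\sqrt\gamma$, where $p,q\in F$, are
\[
x_j=q_j+p_j\sqrt{\gamma_j},\qquad x_j'=q_j-p_j\sqrt{\gamma_j}\qquad(1\le j\le s).
\]
Here $x_1=x$ and $x_1'$ are real, while $x_j'=\overline{x_j}$ for $j\ge2$.

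Let $\beta_1,\dots,\beta_d$ be a $\Z$-basis of the order $\OO=\OO_F+\OO_F\sqrt\gamma$, and let $\vw$ be its dual basis. We identify $\vk\in\Z^d$ with $x=\sum_ik_i\beta_i\in\OO$. The $p_j$ and $q_j$ then become linear forms in $\vk$, and together they are a system of coordinates on $\CC^d$. Since $k_i=\Tr_{K/\Q}(\omega_ix)$, we have
\begin{equation}\label{eq:near}
\|\vk-x\vw\|=O\bigl(\max\{|x_1'|,|x_2|,\dots,|x_s|\}\bigr),
\end{equation}
where the implied constant depends only on $\vw$.

The field $K$ was chosen so as to contain a Salem number. The independence argument in the next lemma is classical; compare~\cite{Sal}.

\begin{lemma}\label{lem:salem}
There is a unit $u>1$ of $\OO$ with $\Nm_{K/F}(u)=1$. Its conjugates $u_2,\dots,u_s$ lie in $\mathbb T$ and are multiplicatively independent.
\end{lemma}

\begin{proof}
The groups $\OO^\times$ and $\OO_F^\times$ have ranks $s$ and $s-1$. So the kernel of the norm contains an element $u$ of infinite order, and replacing it by one of $\pm u^{\pm1}$ gives $u>1$. For $j\ge2$ we have $|u_j|^2=u_ju_j'=1$.

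Suppose that $\prod_{l\ge2}u_l^{e_l}=1$ with $e_l\in\Z$, and fix $j\ge2$. Choose an automorphism $\iota$ of $\overline{\Q}$ that sends $x_j$ to $x$ for all $x\in K$. For $l\ne j$ we have $\iota\sigma_l\ne\sigma_1$, and hence $|\iota(u_l)|=1$. Applying $\iota$ to the relation and taking absolute values gives $u^{e_j}=1$, so $e_j=0$.
\end{proof}

\subsection{Encoding a Solution}

With each $b\in F$ we associate $y=\Tr_{F/\Q}(b)-b$. In coordinates,
\begin{equation}\label{eq:y}
y_j=\sum_{l\ne j}b_l ,
\end{equation}
and we use the same definition for $b\in\CC^s$. The linear map $b\mapsto y$ has determinant $(-1)^{s-1}(s-1)$, so it is invertible.

\begin{lemma}\label{lem:encode}
Let $n\in S$ and $\varepsilon>0$. There exists $b\in\OO_F$ such that $h(b)=0$, $c_0(b)=1$, and
\[
b_1>\varepsilon\sqrt{\gamma_1},\qquad |y_1|<\varepsilon,\qquad b_j^2<\varepsilon|y_j|\quad(2\le j\le s).
\]
\end{lemma}

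\begin{proof}
Take integers $z_1,\dots,z_\nu$ with $P(n,z_1,\dots,z_\nu)=0$, and let $z_{\nu+1},z_{\nu+2}$ be integers to be chosen below. Put
\[
\rho=\sum_{i=1}^{\nu'}z_i\,\alpha^{\nu'+i}\in\OO_E,\qquad \zeta=1+\frac{1+\sqrt5}{2}\,\rho\in\OO_F .
\]
Then $\Nm_{F/E}(\zeta)=1+\rho-\rho^2$. The exponents of $\alpha$ in $\rho^2$ lie between $2\nu'+2$ and $4\nu'<r$. Therefore $c_0(\zeta)=1$ and $c_{\nu'+i}(\zeta)=z_i$ for $1\le i\le\nu'$. In particular $\zeta\ne0$ and $h(\zeta)=0$.

Since $\Tr_{F/E}(\zeta)=2+\rho$, we have
\[
\sum_{j\ge3}\zeta_j=2r-2+\sum_{i=1}^{\nu'}z_i\bigl(\Tr_{E/\Q}(\alpha^{\nu'+i})-\alpha^{\nu'+i}\bigr).
\]
The coefficients of $z_{\nu+1}$ and $z_{\nu+2}$ are linearly independent over $\Q$, because $1,\alpha^{2\nu'-1},\alpha^{2\nu'}$ are. They thus generate a dense subgroup of $\R$, and we can choose $z_{\nu+1},z_{\nu+2}$ so that $|\sum_{j\ge3}\zeta_j|<\varepsilon$.

It remains to enlarge $\zeta_1$ without changing the norm. The logarithmic vectors of squares of units of $\OO_F$ form a full lattice in the hyperplane of sum zero. By Dirichlet's theorem on simultaneous approximation, arbitrarily large positive multiples of $(1,-1,0,\dots,0)$ come arbitrarily close to this lattice. Hence there is a sequence of totally positive units $v$ along which
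\[
v_1\to\infty,\qquad v_1v_2\to1,\qquad v_j\to1\quad(j\ge3).
\]
All conjugates of the algebraic integer $\Nm_{F/E}(v)-1$ tend to $0$, so eventually $\Nm_{F/E}(v)=1$.

Let $b=\pm\zeta v$, with the sign that makes $b_1$ positive. Eventually $b$ has the same norm as $\zeta$, so $h(b)=0$ and $c_0(b)=1$. Along the sequence we have $b_1\to\infty$, $b_2\to0$, and $b_j\to\pm\zeta_j$ for $j\ge3$. Hence $|y_1|\to|\sum_{j\ge3}\zeta_j|<\varepsilon$, while for $j\ge2$ we have $y_j\to\infty$ and $b_j$ stays bounded. Any sufficiently late term has the required properties.
\end{proof}

\subsection{Decoding}

We link $b\in F$ to $x=q+p\sqrt\gamma\in K$ by the equation
\begin{equation}\label{eq:norm}
\Nm_{K/F}\bigl(x+y\sqrt\gamma\bigr)=\Nm_{K/F}\bigl(b+y\sqrt\gamma\bigr).
\end{equation}
In terms of a $\Q$-basis of $F$, this is a system of $s$ homogeneous quadratic equations over $\Q$ in $\vk$ and the coordinates of $b$. Over $\CC$ it is equivalent to
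\begin{equation}\label{eq:G}
G_j:=b_j^2+2\gamma_jp_jy_j+\gamma_jp_j^2-q_j^2=0\qquad(1\le j\le s),
\end{equation}
with $y_j$ given by~\eqref{eq:y}. We first regard $\vk$ as given and $b$ as unknown. The essential feature of~\eqref{eq:G} is that it is monic in $b$, so that integrality passes from $\vk$ to $b$. The formula that we use to single out one solution is familiar from the rational univariate representation~\cite{Rou}.

\begin{lemma}\label{lem:decode}
For each $\vk\in\CC^d$ the system~\eqref{eq:G} has $M=2^s$ solutions $b^{(1)},\dots,b^{(M)}\in\CC^s$, listed with multiplicity. For each rational form $g$ on $F$, the functions
\[
R_0(\vk)=\prod_{i=1}^Mh(b^{(i)}),\qquad \Phi_g(\vk)=\sum_{i=1}^Mg(b^{(i)})\prod_{l\ne i}h(b^{(l)})
\]
are computable forms with rational coefficients, of degrees $M\deg h$ and $(M-1)\deg h+\deg g$.

For $\vk\in\Z^d$, we have $R_0(\vk)=0\ne\Phi_1(\vk)$ if and only if exactly one entry of the list is a zero of $h$. In that case this entry $b$ belongs to $\OO_F$, and $\Phi_g(\vk)=g(b)\Phi_1(\vk)$.
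\end{lemma}

\begin{proof}
Order the monomials in $b$ and $\vk$ first by their total degree in $b$. The leading monomial of $G_j$ is then $b_j^2$, so the $G_j$ form a Gr\"obner basis. It follows that $\overline{\Q}[b,\vk]/(G_1,\dots,G_s)$ is a free module over $\overline{\Q}[\vk]$, with the $2^s$ square-free monomials in $b_1,\dots,b_s$ as a basis. These monomials remain a basis when $\vk$ is specialised, which gives the number of solutions.

Let $\mathbf M_g$ be the matrix of multiplication by $g$ in this basis. Its entries are computable polynomials in $\vk$. By Theorem~\ref{thm:stick}, for an indeterminate $Z$ we have
\[
\det(\mathbf M_h+Z\,\mathbf M_g)=\prod_i\bigl(h(b^{(i)})+Zg(b^{(i)})\bigr)=R_0(\vk)+Z\,\Phi_g(\vk)+\cdots .
\]
So $R_0$ and $\Phi_g$ are computable polynomials. Scaling $\vk$ scales all solutions by the same factor, which gives homogeneity and the degrees. For $\vk\in\Q^d$, the automorphisms of $\overline\Q$, acting on coordinates with respect to a $\Q$-basis of $F$, permute the solutions and preserve multiplicities. Thus $R_0$ and $\Phi_g$ take rational values on $\Q^d$, and so have rational coefficients.

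Now let $\vk\in\Z^d$. If no entry of the list is a zero of $h$, then $R_0(\vk)\ne0$. If two or more are, then every summand of $\Phi_1(\vk)$ vanishes. If exactly one entry $b$ is, then $R_0(\vk)=0$, and only the summand belonging to $b$ can contribute to $\Phi_g(\vk)$. This gives $\Phi_1(\vk)\ne0$ and $\Phi_g(\vk)=g(b)\Phi_1(\vk)$.

In the last case $b$ is fixed by the action just described, so $b\in F$. Moreover each $G_j$ has leading coefficient $1$, and its other coefficients are algebraic integers. Hence the matrix $\mathbf M_{b_1}$ has algebraic integer entries, and its eigenvalue $b_1$ is an algebraic integer. Therefore $b\in\OO_F$.
\end{proof}

We now regard $b$ as given. For $b\in\CC^s$, let $V_b\subseteq\CC^d$ be the set of $\vk$ that satisfy~\eqref{eq:G}. It is a product of $s$ conics, the $j$-th lying in the $(p_j,q_j)$-plane. Suppose that $b$ is a non-zero element of $F$ and put $w=b+y\sqrt\gamma$. Then $w\ne0$, and the $j$-th conic has equation
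\[
(x_j+y_j\sqrt{\gamma_j})(x_j'-y_j\sqrt{\gamma_j})=w_jw_j'\neq0 .
\]
Thus $V_b$ is isomorphic to $(\CC^\times)^s$ through the parametrisation
\begin{equation}\label{eq:param}
x_j=\xi_jw_j-y_j\sqrt{\gamma_j},\qquad x_j'=\xi_j^{-1}w_j'+y_j\sqrt{\gamma_j}\qquad(\xi_1,\dots,\xi_s\in\CC^\times).
\end{equation}
In particular $V_b$ is irreducible of dimension $s$. The next lemma says that a general point of $V_b$ determines $b$.

\begin{lemma}\label{lem:generic}
Let $b\in F$ be non-zero with $h(b)=0$. For all $\vk\in V_b$ outside a proper Zariski-closed subset, $b$ is a solution of~\eqref{eq:G} of multiplicity one, and no other solution is a zero of $h$.
\end{lemma}

\begin{proof}
Since $V_b$ is irreducible, we may treat the two assertions separately.

The Jacobian matrix $(\partial G_j/\partial b_l)$ at $b$ has diagonal entries $2b_j$, and the other entries of row $j$ equal $2\gamma_jp_j$. Its determinant is a polynomial in $p_1,\dots,p_s$ in which $p_1\cdots p_s$ has coefficient $2^s\gamma_1\cdots\gamma_s(-1)^{s-1}(s-1)\ne0$. As $(p_1,\dots,p_s)$ takes every value in $\CC^s$ on $V_b$, the determinant does not vanish identically on $V_b$. This proves the first assertion.

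For the second, it suffices to show that the constructible set
\[
\Gamma=\{(\tilde b,\vk)\in\CC^s\times\CC^d:\ \tilde b\ne b,\ h(\tilde b)=0,\ \vk\in V_b\cap V_{\tilde b}\}
\]
has dimension less than $s$, for then its projection to $V_b$ is not Zariski-dense. Let $\tilde y$ be associated with $\tilde b$ by~\eqref{eq:y}. The equations of the $j$-th conics of $V_b$ and $V_{\tilde b}$ differ by
\[
b_j^2-\tilde b_j^2+2\gamma_j(y_j-\tilde y_j)\,p_j .
\]
Let $J$ be the set of indices $j$ with $\tilde b_j^2=b_j^2$ and $\tilde y_j=y_j$. For $j\notin J$ the displayed expression vanishes for at most one value of $p_j$, so the two conics share at most two points. Hence $\dim(V_b\cap V_{\tilde b})\le|J|$. We partition $\Gamma$ according to $J$.

\emph{Case (i): $J$ is empty.} Since $h\ne0$, the point $\tilde b$ ranges over a set of dimension at most $s-1$. The fibres are finite.

\emph{Case (ii): $0<|J|<s$.} We have $\tilde b_j=\pm b_j$ for $j\in J$. For any $j\in J$, the further linear equation $\tilde y_j=y_j$ involves a coordinate of $\tilde b$ outside $J$. So $\tilde b$ lies in a finite union of affine spaces of dimension $s-|J|-1$, and this part of $\Gamma$ has dimension at most $s-1$.

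\emph{Case (iii): $|J|=s$.} Then $\tilde y=y$ and hence $\tilde b=b$, so this part is empty.
\end{proof}

\subsection{Approaching the Line}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Consider the norm form $\mathcal N(\vX)=\prod_\sigma\sum_iX_i\sigma(\beta_i)$, where $\sigma$ ranges over the embeddings of $K$. It has integer coefficients and no zero in $\Z^d\setminus\{0\}$, and $\mathcal N(\vw)=0$ by~\eqref{eq:dual}. Given $n$, define $h$ by~\eqref{eq:h}. Let $R,B,C$ be the forms
\[
R_0,\qquad \mathcal N\Phi_1,\qquad \mathcal N\Phi_{c_0},
\]
multiplied by a common positive integer that clears denominators. The assertions about their degrees and their values at $\vw$ are immediate.

\emph{Proof of (a).} Suppose that $R(\vk)=0\ne B(\vk)$. Lemma~\ref{lem:decode} provides $b\in\OO_F$ with $h(b)=0$ and $C(\vk)/B(\vk)=c_0(b)\in\Z$. If $c_0(b)=1$, then by~\eqref{eq:h} the integers $c_{\nu'+1}(b),\dots,c_{\nu'+\nu}(b)$ witness that $n\in S$.

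\emph{Proof of (b).} Let $n\in S$ and $\varepsilon>0$. Take $b$ from Lemma~\ref{lem:encode} and $u$ from Lemma~\ref{lem:salem}, and put $w=b+y\sqrt\gamma$. Note that $w_1>0$. For $N\in\N$ let
\[
x^{(N)}=u^Nw-y\sqrt\gamma\in\OO ,
\]
and let $\vk^{(N)}\in\Z^d$ be its coordinate vector. Since $\Nm_{K/F}(u)=1$, equation~\eqref{eq:norm} holds. Thus $\vk^{(N)}$ lies on $V_b$, and its parameters in~\eqref{eq:param} are $\xi_j=u_j^N$.

Fix $j\ge2$. As $\xi_j$ ranges over $\mathbb T$, the point $\xi_jw_j-y_j\sqrt{\gamma_j}$ traces a circle. Since $|w_j|^2=b_j^2+|\gamma_j|y_j^2$, the distance from this circle to the origin is
\[
|w_j|-|y_j\sqrt{\gamma_j}|\le\frac{b_j^2}{2|y_j\sqrt{\gamma_j}|}<\frac{\varepsilon}{|\sqrt{\gamma_j}|}.
\]
Hence the open set
\[
U=\bigl\{(\xi_2,\dots,\xi_s)\in\mathbb T^{s-1}:\ |\xi_jw_j-y_j\sqrt{\gamma_j}|<\varepsilon/|\sqrt{\gamma_j}|\ \text{ for all }j\ge2\bigr\}
\]
is non-empty.

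The exceptional set of Lemma~\ref{lem:generic} lies in the zero set of a non-zero Laurent polynomial $\Lambda(\xi_1,\dots,\xi_s)$. Let $\xi_1^{a}\Lambda_0(\xi_2,\dots,\xi_s)$ be its part of highest degree in $\xi_1$. A non-zero Laurent polynomial cannot vanish on a non-empty open subset of $\mathbb T^{s-1}$, so there is $\xi^*\in U$ with $\Lambda_0(\xi^*)\ne0$. By Theorem~\ref{thm:kron} and Lemma~\ref{lem:salem}, we have $(u_2^N,\dots,u_s^N)\to\xi^*$ along some sequence $N\to\infty$. Along this sequence,
\[
u^{-aN}\Lambda(u^N,u_2^N,\dots,u_s^N)\to\Lambda_0(\xi^*)\ne0 .
\]
So $\vk^{(N)}$ is eventually not exceptional. Furthermore
\[
x^{(N)}\to+\infty,\qquad (x^{(N)})_1'\to y_1\sqrt{\gamma_1},
\]
and eventually $|x_j^{(N)}|<\varepsilon/|\sqrt{\gamma_j}|$ for all $j\ge2$.

Take $N$ late in the sequence, and put $\vk=\vk^{(N)}$ and $\tau=x^{(N)}>T$. Lemmas~\ref{lem:generic} and~\ref{lem:decode}, together with $c_0(b)=1$ and $\vk\ne0$, give $R(\vk)=0$ and $C(\vk)=B(\vk)\ne0$. Since $|y_1|<\varepsilon$, estimate~\eqref{eq:near} gives $\|\vk-\tau\vw\|=O(\varepsilon)$, with a constant that depends only on $\gamma$ and $\vw$. As $\varepsilon$ was arbitrary, (b) follows.
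\end{proof}

Write $\lfloor x\rceil=\lfloor x+1/2\rfloor$.

\begin{corollary}\label{cor:beatty}
There are real algebraic numbers $\alpha_1,\dots,\alpha_d$ such that it is undecidable, given $W\in\Z[X_1,\dots,X_d]$, whether $W(\lfloor\alpha_1N\rceil,\dots,\lfloor\alpha_dN\rceil)<0$ for some $N\in\N$.
\end{corollary}

\begin{proof}
Put $\alpha_i=\omega_i/|\omega_1|$ and $W=B^2\bigl(R^2+(C-B)^2-1\bigr)$. For $\vk\in\Z^d$ we have $W(\vk)<0$ precisely when $R(\vk)=0$ and $C(\vk)=B(\vk)\ne0$, which implies $n\in S$. Conversely, let $n\in S$ and take $\vk$ from Theorem~\ref{thm:line}(b), with $\varepsilon$ small and $T$ large. For $N=|k_1|$ we have $\alpha_iN=k_i+O(\varepsilon)$, and so $\lfloor\alpha_iN\rceil=k_i$ for all $i$.
\end{proof}

\section{Undecidability of the Problem with Delays}

In this section we turn the forms of Theorem~\ref{thm:line} into solutions of a differential equation. Each summand in~\eqref{eq:delay} depends on a single time, so we begin by separating variables.

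\subsection{Sums of Univariate Polynomials}

For non-zero $\va\in\Z^d$ we have $\va\cdot\vw\ne0$, and we define the linear form
\[
L_{\va}(\vX)=\frac{\va\cdot\vX}{\va\cdot\vw}.
\]
It is well known that the $j$-th powers of the linear forms $\va\cdot\vX$ span the forms of degree $j$. The point of the next lemma is to obtain rational coefficients in spite of the irrational denominators.

\begin{lemma}\label{lem:waring}
For each $D$ there are non-zero vectors $\va_1,\dots,\va_m\in\Z^d$, the first $d$ of which are the standard basis, with the following property. Let $H\in\Q[\vX]$ have degree at most $D$, and suppose that its homogeneous components of positive degree vanish at $\vw$. Then one can compute $Q_1,\dots,Q_m\in\Q[t]$, of degree at most $D$, such that
\[
H(\vX)=\sum_{i=1}^mQ_i\bigl(L_{\va_i}(\vX)\bigr).
\]
\end{lemma}

\begin{proof}
Fix $1\le j\le D$. Let $\mathcal V$ be the space of forms of degree $j$ over $K$, and let $\mathcal U\subseteq\mathcal V$ be the $\Q$-span of all the $L_{\va}^j$. We claim that $\mathcal U$ contains every $G\in\mathcal V$ with $G(\vw)=0$.

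Consider a $\Q$-linear functional on $\mathcal V$ that vanishes on $\mathcal U$. It can be written as $\Tr_{K/\Q}\circ\psi$ for a $K$-linear functional $\psi$. The function $\Psi(\va)=\psi\bigl((\va\cdot\vX)^j\bigr)$ is a form of degree $j$ in $\va$ over $K$. Letting the embeddings $\sigma$ of $K$ act on coefficients, we have
\[
\sum_\sigma\frac{\Psi^\sigma(\va)}{(\va\cdot\vw^\sigma)^j}=0
\]
for all non-zero $\va\in\Z^d$, and hence identically in $\va$. The linear forms $\va\cdot\vw^\sigma$ are linearly independent, and so pairwise coprime. Clearing denominators shows that $(\va\cdot\vw)^j$ divides $\Psi(\va)$. Thus $\Psi(\va)=c\,(\va\cdot\vw)^j$ for some $c\in K$. Since the powers $(\va\cdot\vX)^j$ span $\mathcal V$ over $K$, it follows that $\psi(G)=c\,G(\vw)$ for all $G\in\mathcal V$. So the functional vanishes whenever $G(\vw)=0$, which proves the claim.

As $\mathcal U$ is finite-dimensional, finitely many vectors $\va$ suffice to span it. Collect these for $j=1,\dots,D$, together with the standard basis. The constant term of $H$ can be placed in $Q_1$, and the other coefficients are found by linear algebra over $\Q$.
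\end{proof}

\subsection{The Reduction}

\begin{theorem}\label{thm:main}
There exist $m\in\N$ and an equation~\eqref{eq:ode} with rational coefficients that have the following property. Given $n\in\N$, one can compute rational initial conditions for solutions $f_1,\dots,f_m$ such that, writing $f_{\vd}(t)=\sum_{i=1}^mf_i(t+\delta_i)$:
\begin{enumerate}
\item[(i)] if $n\notin S$, then $f_{\vd}(t)\ge1$ for all $t\ge0$ and all $\vd\in[0,1]^m$;
\item[(ii)] if $n\in S$, then for all $\eta,T>0$ there is $\vd\in[0,\eta]^m$ such that $f_{\vd}$ takes both of the values $-1$ and $0$ on $(T,\infty)$.
\end{enumerate}
Hence, for this equation and this $m$, the Continuous Skolem Problem with delays at most $\eta$ is undecidable for every $\eta\in(0,1]$. It is also undecidable whether~\eqref{eq:delay} is unsolvable for some $\eta>0$.
\end{theorem}

\begin{proof}
We construct a polynomial that detects membership of $S$ on the lattice $2\pi\Z^d$, separate its variables, and add penalty terms. The penalties follow the method of~\cite{Ric,Wan}. They have the shape of the term $e^t(1-\cos t)$ in the hardness proof of~\cite{COW16}.

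\paragraph{Step 1: the polynomial.}
Given $n$, take $R,B,C$ from Theorem~\ref{thm:line} and put
\[
H=2+8\bigl((C-40B)^2+B^2(R^2-1)\bigr).
\]
The constant $40$ serves as an approximation to $4\pi^2=39.47\ldots$

Let $\vk\in\Z^d$. If $B(\vk)=0$, then clearly $H(2\pi\vk)\ge2$. The same holds if $R(\vk)\ne0$, since then $|R(2\pi\vk)|\ge1$. In the remaining case $c=C(\vk)/B(\vk)$ is an integer, and by homogeneity
\[
H(2\pi\vk)=2+8B(2\pi\vk)^2\bigl((4\pi^2c-40)^2-1\bigr),\qquad |B(2\pi\vk)|\ge1 .
\]
The last factor is positive if $c\ne1$, and is less than $-1/2$ if $c=1$. Consequently
\begin{align}
&H(2\pi\vk)\ge2&&\text{for all }\vk\in\Z^d,\text{ if }n\notin S,\label{eq:no}\\
&H(2\pi\vk)\le-2&&\text{for the vectors $\vk$ of Theorem~\ref{thm:line}(b), if }n\in S.\label{eq:yes}
\end{align}

The degree of $H$ is bounded by some $D$ independent of $n$. Its homogeneous components of positive degree vanish at $\vw$, because $B$ and $C$ do. Take $\va_1,\dots,\va_m$ from Lemma~\ref{lem:waring}, and let $a$ be the largest of their $\ell_1$-norms. The conclusions of Theorem~\ref{thm:line} and Lemma~\ref{lem:waring} are unaffected if $\vw$ is multiplied by a positive rational number, so we may assume that $a\|\vw\|\le1$. Put $\mu_i=\va_i\cdot\vw\ne0$, noting that $\mu_i=\omega_i$ for $i\le d$. We can compute $Q_1,\dots,Q_m\in\Q[t]$, of degree at most $D$, with
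\begin{equation}\label{eq:sep}
H(\vX)=\sum_{i=1}^mQ_i(\va_i\cdot\vX/\mu_i).
\end{equation}

\paragraph{Step 2: a rounding estimate.}
Let $t\ge0$ and $t_1,\dots,t_m\in[t,t+1]$. Write
\[
\mu_it_i=2\pi n_i+\theta_i,\qquad n_i\in\Z,\quad|\theta_i|\le\pi ,
\]
and put $\theta=\max_i|\theta_i|$ and $\vk=(n_1,\dots,n_d)$. We claim that there is a constant $C_0\ge1$, computable from $n$, such that
\begin{equation}\label{eq:round}
\Bigl|\sum_iQ_i(t_i)-H(2\pi\vk)\Bigr|\le C_0\,e^{t/2}\,\theta .
\end{equation}
All implied constants in the following argument are computable from $n$.

If $\theta>1/(a+1)$, it suffices to note that both terms on the left are $O((1+t)^D)$. Suppose that $\theta\le1/(a+1)$. For each $i$ we have
\[
2\pi(n_i-\va_i\cdot\vk)=\sum_{l=1}^da_{il}\,\omega_l(t_i-t_l)-\theta_i+\sum_{l=1}^da_{il}\,\theta_l .
\]
The right-hand side has absolute value at most $a\|\vw\|+(a+1)\theta\le2$, and so $n_i=\va_i\cdot\vk$. By~\eqref{eq:sep},
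\[
H(2\pi\vk)=\sum_iQ_i(t_i-\theta_i/\mu_i).
\]
The Mean Value Theorem now bounds the left-hand side of~\eqref{eq:round} by $O((1+t)^D\theta)$. Since $(1+t)^D=O(e^{t/2})$, the claim follows.

\paragraph{Step 3: the functions.}
Let $\sigma$ range over the embeddings of $K$. Since $K$ is dense in $\R^2\times\CC^{s-1}$, we can fix $\lambda\in K$, independent of $n$, with
\[
\lambda>1,\qquad \mathrm{Re}\,\sigma(\lambda)<-\max_i|\sigma(\mu_i)|\quad(\sigma\ne\mathrm{id}).
\]
For the same reason, given $n$, we can find by enumeration an element $\kappa\in K$ with
\[
\kappa>3C_0^2,\qquad|\sigma(\kappa)|<\frac1{4md}\quad(\sigma\ne\mathrm{id}).
\]
Define
\[
f_i(t)=Q_i(t)+\sum_\sigma\sigma(\kappa)\,e^{\sigma(\lambda)t}\bigl(1-\cos(\sigma(\mu_i)t)\bigr).
\]
Each Taylor coefficient at $0$ of the sum over $\sigma$ is the trace of an element of $K$. So $f_i$ is real-valued on $\R$, and its derivatives at $0$ are computable rational numbers. All the $f_i$ satisfy the equation~\eqref{eq:ode} with characteristic polynomial
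\[
\chi(z)=z^{D+1}\prod_\sigma\Bigl[(z-\sigma(\lambda))\prod_{i=1}^m\bigl((z-\sigma(\lambda))^2+\sigma(\mu_i)^2\bigr)\Bigr].
\]
This polynomial has rational coefficients and does not depend on $n$.

For $\sigma\ne\mathrm{id}$ and $t\ge0$, the choice of $\lambda$ ensures that the term of $f_i(t)$ indexed by $\sigma$ has absolute value at most $2|\sigma(\kappa)|$. Hence for all $t_1,\dots,t_m\ge0$,
\begin{equation}\label{eq:main}
\Bigl|\sum_if_i(t_i)-\sum_iQ_i(t_i)-\kappa\sum_ie^{\lambda t_i}\bigl(1-\cos(\mu_it_i)\bigr)\Bigr|\le\frac12 .
\end{equation}

\paragraph{Step 4: the case $n\notin S$.}
Let $t\ge0$ and $\vd\in[0,1]^m$. Put $t_i=t+\delta_i$ and use the notation of Step~2. Since $1-\cos\vartheta\ge\vartheta^2/5$ for $|\vartheta|\le\pi$, we have
\[
\kappa\sum_ie^{\lambda t_i}\bigl(1-\cos(\mu_it_i)\bigr)\ \ge\ \frac{\kappa e^t\theta^2}{5}\ \ge\ \frac{C_0^2e^t\theta^2}{2}\ \ge\ C_0e^{t/2}\theta-\frac12 .
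\]
Combining this with~\eqref{eq:round}, \eqref{eq:main} and~\eqref{eq:no} gives $f_{\vd}(t)\ge H(2\pi\vk)-1\ge1$.

\paragraph{Step 5: the case $n\in S$.}
Take $\vk$ and $\tau$ from Theorem~\ref{thm:line}(b), with $\varepsilon$ small and $\tau$ large. Put
\[
t_i=\frac{2\pi\,\va_i\cdot\vk}{\mu_i}=2\pi\tau+\frac{2\pi\,\va_i\cdot(\vk-\tau\vw)}{\mu_i}=2\pi\tau+O(\varepsilon).
\]
Let $t_0=\min_{1\le i\le m}t_i$ and $\delta_i=t_i-t_0$. We may assume that $t_0>T$ and $\vd\in[0,\eta]^m$. Now $\cos(\mu_it_i)=1$ for all $i$, and $\sum_iQ_i(t_i)=H(2\pi\vk)\le-2$ by~\eqref{eq:sep} and~\eqref{eq:yes}. Hence $f_{\vd}(t_0)\le-3/2$ by~\eqref{eq:main}.

On the other hand, \eqref{eq:main} shows that $f_{\vd}(t)\to+\infty$ along the times $t\to\infty$ at which $\cos(\mu_1(t+\delta_1))=-1$. By continuity, $f_{\vd}$ takes the values $-1$ and $0$ on $(t_0,\infty)$.

This proves (i) and (ii). The final assertions follow because $S$ is undecidable.
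\end{proof}

\subsection{Consequences for Reachability}

Let $A$ be the companion matrix of $\chi$, and fix a rational cyclic vector $\vx_0$ for $A$. Every solution of our equation with rational initial conditions has the form $\vu^Te^{At}\vx_0$ for a computable rational vector $\vu$. Write $\mathcal R$ for the ordered field of reals expanded by the exponential function and by sine and cosine restricted to $[0,2\pi]$. This structure is o-minimal~\cite{DM}. The entries of $e^{A\delta}$, for $\delta\in[0,1]$, are definable in it, using the exponential function only on a bounded interval.

\begin{corollary}\label{cor:reach}
Fix a rational $\eta\in(0,1]$. The following problems are undecidable.
\begin{enumerate}
\item[(i)] Given a set $Y$, defined in $\mathcal R$ by an existential formula in which all exponentials have bounded arguments, does the fixed trajectory $\{e^{At}\vx_0:t\ge0\}$ meet $Y$?
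\item[(ii)] Given a rational hyperplane, can the system $\vx'=\mathrm{diag}(A,\dots,A)\,\vx$ reach it from $I_\eta$? Here $I_\eta$ is the fixed compact set $\{e^{A\delta}\vx_0:0\le\delta\le\eta\}^m$, or its convex hull.
\end{enumerate}
\end{corollary}

\begin{proof}
Write the functions of Theorem~\ref{thm:main} as $f_i(t)=\vu_i^Te^{At}\vx_0$. For (i), let $Y$ be the set of $\vx$ such that $\sum_i\vu_i^Te^{A\delta_i}\vx=0$ for some $\vd\in[0,\eta]^m$. For (ii), take the hyperplane through the origin with normal $(\vu_1,\dots,\vu_m)$. The inequality in Theorem~\ref{thm:main}(i) is linear in the initial state, and so extends to the convex hull.
\end{proof}

We end by noting that, if Schanuel's Conjecture holds, neither unbounded time nor independent frequencies can be dispensed with. We rely on a theorem of Macintyre and Wilkie, as stated in~\cite[Theorem 2.10]{OPSW}: Schanuel's Conjecture implies that the first-order theory of $\mathcal R$ is decidable. For $\eta=0$ the next proposition is in~\cite{COW16}.

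\begin{proposition}
Assume Schanuel's Conjecture and let $\eta\ge0$ be rational. The Continuous Skolem Problem with delays at most $\eta$ is decidable when $t$ is confined to a bounded interval with rational endpoints. It is also decidable when the frequencies span a $\Q$-vector space of dimension at most one.
\end{proposition}

\begin{proof}
In the first case the question is a sentence of $\mathcal R$. In the second, choose a real algebraic $\beta>0$ of which every frequency is an integer multiple. Write $t=2\pi y/\beta+t'$ with $y\in\N$ and $t'\in[0,2\pi/\beta]$. The trigonometric factors in~\eqref{eq:delay} then depend only on the bounded quantities $t'+\delta_i$.

Now let $y$ range over the non-negative reals in the remaining factors. The set $Y$ of those $y$ for which the resulting equation has a solution $(t',\vd)$ is definable in $\mathcal R$, and we must decide whether $Y$ meets $\N$. We can decide whether $Y$ is bounded. If it is not, then by o-minimality it contains all large integers. If it is, we find a bound by search and test each integer below it.
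\end{proof}

\end{document}
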